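# Harmonic Widening of Scenarios: a Sharp Cost Guarantee and Sample-Insensitive Prices for Rolling Horizons with Quadratic Generation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term hydro-thermal models are often run as a rolling sequence of two-stage programs, in which each scenario reveals the whole future at once. We show that this fictitious foresight is compensated by an explicit widening of the scenarios. The setting has $T$ periods, any number of reservoirs, nonexpansive linear dynamics, a quadratic generation cost with fixed Hessian, and arbitrary time-dependent convex constraints on the volumes. Inflow surprises are conditionally dominated, in convex order, by a reference Gaussian law that is isotropic in the metric of the cost.

If the scenario variance $s$ periods ahead is the reference variance times $1+\sum_{r<s}1/r$, the rolling policy costs no more, in expectation, than a clairvoyant operator facing the widened inflows. Equality holds on an instance where no nonanticipative policy does better. With the harmonic sum doubled, $S\ge 4\ln T+9$ scenarios per period suffice in every dimension, and the mean-square distance between price trajectories obtained from independent samples decays like $1/S$. No constraint is relaxed. For independent Gaussian surprises with covariances within a factor $\kappa$ of the reference, the multistage optimum therefore lies between two wait-and-see values: the usual one, and the one with surprises multiplied by $\sqrt{\kappa(2+\ln T)}$.

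## 1 Introduction

The operation of a system of reservoirs is a multistage stochastic program, whose solution by dynamic programming gets harder with every added reservoir. A common substitute is to solve a two-stage program each week, implement the first stage, and start again. The multipliers of these programs serve as price signals. The Nordic system is simulated in this way by Helseth et al. [6] and by Erbs, Lage, Sagastizábal and Solodov [5].

Two doubts accompany the method. The first is the subject of [5]: two managers who run the same model on different samples may announce different prices. The remedy proposed there is the dual regularization of [7], which is paid for by violations of the water balance. The second doubt concerns the policy itself. The second stage assumes that all later decisions are taken with full knowledge of the inflows. Reserves then look less useful than they are, and the rolling policies of [5] do keep less water than the multistage one. A larger sample does not remove this error, which is committed again every week.

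We address both doubts for systems with quadratic generation cost. The planner keeps the fictitious foresight but is handed a harder future, in which the variance grows with the look-ahead like a harmonic sum. When the horizon rolls by one period, the date that was $s+1$ periods ahead sheds $1/s$ units of variance. We prove that the variance shed in this way is always worth at least as much as perfect information about the current decision.

**Related works and contributions.** The wait-and-see value is a classical *lower* bound for a stochastic program [11], and penalties on foresight improve it [4]. Here it becomes an upper bound, met by an implementable policy. The analyses of rolling horizons in [14, 15] concern look-ahead problems that are themselves multistage. Policies built on hindsight values have regret bounds in online allocation [2, 17] and in trading with a storage device [1]. The closest comparisons between adaptive and clairvoyant quadratic cost are for a scalar Wiener process under fixed constraints. There the long-run ratio is six in a strip [9, 10] and two for a one-sided barrier [8].

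Our proof follows the pattern of admissible relaxations in online learning [12], where random playouts are also scaled up. Its probabilistic tools are standard: Gaussian interpolation and the Poincaré and Efron–Stein inequalities [3]. The new ingredients are the harmonic profile and a trace inequality for the Hessian of the recourse function (Lemma 3.1).

Under assumptions (A1)–(A3) below we obtain the following.

- The widened rolling policy costs at most the widened wait-and-see value, with no multiplicative or additive loss (Theorem 3.3). We know of no earlier bound of this kind that holds for every dimension, every horizon and all convex state constraints.
- A number of scenarios logarithmic in $T$ is enough. The disagreement between the two managers is bounded along the whole simulated trajectory.
- The profile is optimal, and so is the order of the number of independent scenarios (Proposition 4.3).

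The quadratic cost is a real restriction. Corollary 4.2 reaches smooth strongly convex costs, at the expense of their condition number. The piecewise linear costs with hard generation limits used in [5] are not covered, and Proposition 4.3 shows that the result is false for general convex costs.

**Organization of the paper.** Section 2 gives the model and the policy. Section 3 derives the profile from an example and proves the main theorem. Section 4 compares the policy with the multistage optimum and establishes sharpness.

## 2 Formulation of the storage management problem

### 2.1 System and nomenclature

- **Variables in period $t=1,\dots,T$:**
  - $x_t\in\mathbb R^d$ is the vector of volumes at the end of the period, with $x_0$ given.
  - $u_t\in\mathbb R^d$ is the water withheld, relative to a reference schedule of releases.
- **Parameters:**
  - $b_t$ is the expected inflow net of the reference release. The inflow surprise $z_t$ is observed before $u_t$ is chosen.
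  - The matrix $A_t$ describes losses; for ordinary reservoirs $A_t=I$.
  - $c_t(u)$ is the cost of replacing the withheld water by other generation and by exchanges.
  - $g_t(x)\in\mathbb R\cup\{+\infty\}$ collects volume bounds, seasonal rule curves, joint reserve requirements and terminal targets.

The multistage problem is to minimize, over nonanticipative controls,

$$
\mathbb E\sum_{t=1}^T\big[c_t(u_t)+g_t(x_t)\big]\qquad\text{subject to}\qquad x_t=A_tx_{t-1}+b_t+z_t+u_t. \tag{1}
$$

We write $|u|_R^2=\langle u,Ru\rangle$ and $\ell_s=1+\frac12+\dots+\frac1s$, with $\ell_0=0$. The letter $G$ denotes a standard Gaussian vector. Our assumptions are these.

**(A1)** $c_t(u)=\langle p_t,u\rangle+\frac12|u|_R^2$ with $R\succ0$, and $A_t^\top RA_t\preceq R$.

**(A2)** Each $g_t$ is proper, lower semicontinuous, convex and bounded below.

**(A3)** For some $\sigma>0$, almost surely, every convex $f:\mathbb R^d\to\mathbb R$ satisfies

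$$
\mathbb E[f(z_t)\mid z_1,\dots,z_{t-1}]\le\mathbb E f(\sigma R^{-1/2}G).
$$

No interior point or nondegeneracy is required in (A2). Condition (A3) makes the surprises martingale differences, but they need not be independent or Gaussian. It holds for conditionally centered Gaussian laws with covariance at most $\sigma^2R^{-1}$. By [16], it also holds for conditionally sub-Gaussian surprises, with a suitable $\sigma$.

### 2.2 Two-stage model in a rolling horizon

For $n=T-t$ and a scenario $\zeta=(\zeta_1,\dots,\zeta_n)$, the recourse function is

$$
Q_t(x,\zeta)=\min\Big\{\sum_{r=t+1}^T\big[c_r(u_r)+g_r(x_r)\big]:\ x_t=x,\ \ x_r=A_rx_{r-1}+b_r+\zeta_{r-t}+u_r\Big\},
$$

and $Q_T=0$. A *profile* is a sequence $\alpha=(\alpha_1,\dots,\alpha_T)$ of nonnegative numbers. A *widened scenario* has independent components

$$
\zeta_s\sim\mathcal N(0,\alpha_s\sigma^2R^{-1}).
$$

The index $s$ is the look-ahead and not the calendar date.

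In period $t$ the rolling policy draws $S$ fresh independent widened scenarios, independently of the inflows, and solves

$$
\min_{u_t,x_t}\ c_t(u_t)+g_t(x_t)+\frac1S\sum_{i=1}^SQ_t(x_t,\zeta^i)\quad\text{s.t.}\quad x_t=A_tx_{t-1}+b_t+z_t+u_t. \tag{2}
$$

For $S=\infty$ the average is replaced by the expectation. The solution is unique and satisfies all constraints of (1). The price signal is the multiplier of the water balance in (2), namely $\pi_t=p_t+Ru_t$.

Let $J$ be the expected cost of this policy under the true inflows. We compare it with the widened wait-and-see value

$$
\Phi(\alpha)=\mathbb E\,Q_0(x_0,\zeta).
$$

**Normalization.** Completing the square removes $p_t$, and subtracting a deterministic trajectory then removes $b_t$. Next multiply all vectors by $R^{1/2}/\sigma$, divide the costs by $\sigma^2$, and add constants to the $g_t$. These operations do not change the policy. Throughout Section 3 we therefore argue with

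$$
R=I,\quad\sigma=1,\quad p_t=b_t=0,\quad\|A_t\|\le1,\quad g_t\ge0. \tag{3}
$$

## 3 Reliability of the policy and of its prices

### 3.1 An illustrative particular case

Let $A_t=I$ and $x_0=0$, and let the $z_t$ be independent standard Gaussians. The only requirement is the target $x_T=0$. With $n\ge1$ periods left, a clairvoyant spreads the correction evenly, so

$$
Q_t(x,\zeta)=\frac{|x+\zeta_1+\dots+\zeta_n|^2}{2n}.
$$

By backward induction, the multistage cost-to-go is $|x|^2/(2n)+d\ell_n/2$. Writing $\mathrm{MS}$ for the optimal value of (1), we get

$$
\mathrm{MS}=\frac d2\,\ell_T,\qquad\Phi(\alpha)=\frac d2\,\bar\alpha_T,\qquad\text{where }\ \bar\alpha_n=\frac1n\sum_{s\le n}\alpha_s. \tag{4}
$$

The two values agree for every horizon exactly when

$$
\alpha_s=s\ell_s-(s-1)\ell_{s-1}=1+\ell_{s-1}.
$$

We shall prove that no system satisfying (A1)–(A3) needs more widening than this one.

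### 3.2 Sensitivity of the recourse function

Fix $t<T$, put $n=T-t$ and $Q=Q_t$, and renumber the periods $t+1,\dots,T$ as $1,\dots,n$. Then $Q(x,\zeta)=q(\zeta_1+A_1x,\zeta_2,\dots,\zeta_n)$, where

$$
q(\zeta)=\min_w\Big\{\tfrac12|w-\zeta|^2+\sum_{s=1}^ng_s(x_s):\ x_0=0,\ \ x_s=A_sx_{s-1}+w_s\Big\}.
$$

Thus $q$ is a Moreau envelope [13]. It is finite and convex, and its gradient is 1-Lipschitz and equals minus the optimal control.

Call the data *smooth* if every $g_s$ is finite and $C^\infty$, with bounded derivatives of each order at least two. In that case $H=\nabla^2q(\zeta)$ exists, is Lipschitz in $\zeta$, and satisfies $0\preceq H\preceq I$. Its $d\times d$ blocks are denoted by $H_{rs}$. Put

$$
e_s(H)=\operatorname{tr}(H_{s1}H_{1s}),\qquad k_s(H)=\operatorname{tr}\big(H_{s1}(I+H_{11})^{-1}H_{1s}\big).
$$

These measure the reaction of the first price to an inflow $s$ periods ahead, while $\operatorname{tr}H_{ss}$ measures the cost of variance at that date.

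**Lemma 3.1.** *For smooth data and every $\zeta$,*

$$
\sum_{s=1}^n(1+\ell_{s-1})\,e_s(H)\le\sum_{s=1}^n\frac{\operatorname{tr}H_{ss}}s, \tag{5}
$$

$$
\sum_{s=1}^n(1+\ell_s)\,k_s(H)\le\sum_{s=1}^n\frac{\operatorname{tr}H_{ss}}s. \tag{6}
$$

*Proof.* Fix $r\le n$, and let $B_i=\nabla^2g_i(x_i)\succeq0$ along the optimal trajectory. Let $\mathcal V$ be the linear space of sequences $(v_1,\dots,v_r)$ such that, with $y_0=0$ and $y_i=A_iy_{i-1}+v_i$,

$$
A_{i+1}^\top v_{i+1}=v_i+B_iy_i\qquad(1\le i<r).
$$

The optimality conditions for $q$ include $A_{i+1}^\top u_{i+1}=u_i+\nabla g_i(x_i)$ for $i<n$. Differentiating them with respect to $\zeta_s$ gives

$$
(H_{1s}\xi,\dots,H_{rs}\xi)\in\mathcal V\qquad\text{for all }s\ge r,\ \xi\in\mathbb R^d. \tag{7}
$$

*Step 1: every sequence in $\mathcal V$ has $|v_i|\ge|v_1|$.* We may assume $m=|v_1|>0$. We show by induction that $y_i\ne0$ and $\langle v_i,y_i\rangle\ge m|y_i|$, which implies the claim. This holds for $i=1$, since $y_1=v_1$. If it holds for $i<r$, then $w=A_{i+1}y_i$ satisfies

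$$
\langle v_{i+1},w\rangle=\langle v_i+B_iy_i,y_i\rangle\ge m|y_i|\ge m|w|.
$$

The left side is positive, so $w\ne0$ and $|v_{i+1}|\ge m$. Consequently

$$
\langle v_{i+1},y_{i+1}\rangle=\langle v_{i+1},w\rangle+|v_{i+1}|^2\ge m(|w|+|v_{i+1}|)\ge m|y_{i+1}|.
$$

This inner product is positive, so $y_{i+1}\ne0$.

*Step 2: two matrix inequalities.* By Step 1 there is a matrix $M$ with $\|M\|\le1$ such that $v_1=Mv_r$ on $\mathcal V$. Write $D=H_{rr}$. From (7),

$$
H_{1s}=MH_{rs}\quad(s\ge r),\qquad H_{ri}H_{ir}\succeq H_{r1}H_{1r}=DM^\top MD\quad(i\le r).
$$

The $r$th diagonal block of $H\succeq H^2$ now gives

$$
D\succeq(r-1)DM^\top MD+E,\qquad E=\sum_{s\ge r}H_{rs}H_{sr}\succeq0. \tag{8}
$$

Moreover,

$$
H_{11}\succeq MDM^\top. \tag{9}
$$

For $r=1$ this is clear, as $M=I$. For $r>1$, test $H\succeq0$ on the vector with $\xi$ in block $1$ and $-M^\top\xi$ in block $r$.

*Step 3: proof of (5).* Taking traces in (8) and using $\|M\|\le1$, we obtain

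$$
\operatorname{tr}H_{rr}\ge r\,e_r+\sum_{s>r}e_s.
$$

Divide by $r$ and sum over $r$.

*Step 4: proof of (6).* Let $L=MD^{1/2}$ and $C=L^\top L$, so that $0\preceq C\preceq D$. Inequality (8) reads

$$
0\preceq E\preceq D^{1/2}\big(I-(r-1)C\big)D^{1/2}.
$$

Since $C$ vanishes on the kernel of $D$, it follows that $I-(r-1)C\succeq0$. Hence

$$
N=(I+C)^{-1}\big(I-(r-1)C\big)\succeq0.
$$

By (9), $(I+H_{11})^{-1}\preceq(I+LL^\top)^{-1}$. Also $L^\top(I+LL^\top)^{-1}L=C(I+C)^{-1}$. As $H_{1r}=LD^{1/2}$, we get

$$
k_r\le\operatorname{tr}\big(DC(I+C)^{-1}\big).
$$

In the same way,

$$
\sum_{s\ge r}k_s=\operatorname{tr}\big((I+H_{11})^{-1}MEM^\top\big)\le\operatorname{tr}(CN)\le\operatorname{tr}(DN).
$$

Finally $rC(I+C)^{-1}+N=I$, so that

$$
r\,k_r+\sum_{s\ge r}k_s\le\operatorname{tr}H_{rr}.
$$

Divide by $r$ and sum over $r$. ∎

### 3.3 Exchanging foresight for variance

Keep $t$ fixed, and let $g$ be the volume cost of the current period. For $y\in\mathbb R^d$ set $\varphi(x)=\frac12|x-y|^2+g(x)$. For $a\in\mathbb R_+^n$ write $\sqrt a\,G=(\sqrt{a_s}\,G_s)_{s\le n}$. The here-and-now and wait-and-see values of the current decision are

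$$
P(a)=\min_x\big\{\varphi(x)+\mathbb EQ(x,\sqrt a\,G)\big\},\qquad W(a)=\mathbb E\min_x\big\{\varphi(x)+Q(x,\sqrt a\,G)\big\}.
$$

Let $x^a$ be the minimizer in $P(a)$. The variance of the scenario prices at that point is

$$
V(a)=\mathbb E\big|\nabla_xQ(x^a,\sqrt a\,G)-\mathbb E\nabla_xQ(x^a,\sqrt a\,G)\big|^2.
$$

Always $W(a)\le P(a)$. A little extra variance reverses this inequality.

**Proposition 3.2.** *Under (A2) and (3), the following holds.*

*(i) If $\delta\ge0$ and $a_s+\delta/s\le a'_s\le\delta(1+\ell_s)$ for all $s$, then $P(a)\le W(a')$.*

*(ii) Suppose $1\le a_s\le2(1+\ell_{s-1})$. For $\eta>0$ put $\tilde a_s=\big(\sqrt{a_s}+\eta/(s\sqrt{a_s})\big)^2$. Then $P(a)+\frac\eta2V(a)\le P(\tilde a)$.*

*(iii) Let $\hat x$ minimize $\varphi+\frac1S\sum_iQ(\cdot,\zeta^i)$, where the $\zeta^i$ are independent copies of $\sqrt a\,G$. With $U=\mathbb EQ(\cdot,\sqrt a\,G)$,*

$$
\mathbb E|\hat x-x^a|^2\le\frac{V(a)}S,\qquad\mathbb E\big[\varphi(\hat x)+U(\hat x)\big]\le P(a)+\frac{V(a)}S.
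$$

*Proof.* For (i) and (ii) we may assume that all volume costs, including $g$, are smooth. Indeed, replace each by its Moreau envelope with parameter $1/j$, convolved with $\mathcal N(0,j^{-2}I)$. The envelopes increase to the original function, and the convolution changes them by at most $d/(2j)$. All objectives are uniformly strongly convex, so minimum values and minimizers converge as $j\to\infty$. Together with monotone convergence, this gives convergence of $q$, $P(a)$, $W(a)$ and $x^a$. The gradients of the approximating functions $q$ converge by convexity and are all 1-Lipschitz. Hence $V(a)$ converges by dominated convergence.

*(i)* We reveal the scenario gradually. For $\lambda\in[0,1]$ and $m\in\mathbb R^{nd}$, define

$$
f(\lambda,m)=\min_x\Big\{\varphi(x)+\mathbb EQ\big(x,m+\sqrt{(1-\lambda)a}\,G\big)\Big\},\qquad\Psi(\lambda)=\mathbb Ef\big(\lambda,\sqrt{\lambda a'}\,G\big).
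$$

Then $\Psi$ is continuous, $\Psi(0)=P(a)$ and $\Psi(1)=W(a')$.

Let $\bar H$ be the average of $H$ over the Gaussian in the definition of $f$, evaluated at the minimizing $x$. The envelope theorem and the heat equation give

$$
\partial_\lambda f=-\tfrac12\sum_sa_s\operatorname{tr}\bar H_{ss}.
$$

Implicit differentiation of the minimizer gives

$$
\nabla^2_{m_s}f=\bar H_{ss}-\bar H_{s1}K\bar H_{1s},\qquad K=A_1\big(\nabla^2\varphi+A_1^\top\bar H_{11}A_1\big)^{-1}A_1^\top.
$$

Because $\nabla^2\varphi\succeq I\succeq A_1^\top A_1$, every $\xi$ satisfies

$$
\langle\xi,K\xi\rangle\le\max_x\big\{2\langle\xi,A_1x\rangle-\langle A_1x,(I+\bar H_{11})A_1x\rangle\big\}\le\langle\xi,(I+\bar H_{11})^{-1}\xi\rangle.
$$

The derivatives $\partial_\lambda f$ and $\nabla_m^2f$ are bounded and continuous. Gaussian integration by parts therefore yields, for $0<\lambda<1$,

$$
\Psi'(\lambda)\ge\frac12\,\mathbb E\sum_s\Big[(a'_s-a_s)\operatorname{tr}\bar H_{ss}-a'_s\,k_s(\bar H)\Big]\ge\frac\delta2\,\mathbb E\sum_s\Big[\frac{\operatorname{tr}\bar H_{ss}}s-(1+\ell_s)\,k_s(\bar H)\Big].
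$$

The function $k_s$ is convex in $H$, since

$$
k_s(H)=\max_X\big\{2\operatorname{tr}(X^\top H_{1s})-\operatorname{tr}\big(X^\top(I+H_{11})X\big)\big\}.
$$

So (6) passes from $H$ to $\bar H$ by Jensen's inequality, and $\Psi'\ge0$.

*(ii)* The function $F(x,\rho)=\varphi(x)+\mathbb EQ\big(x,(\rho_sG_s)_s\big)$ is jointly convex. At $(x^a,\sqrt a)$ its gradient in $x$ vanishes, and integration by parts gives $\partial_{\rho_s}F=\sqrt{a_s}\,\mathbb E\operatorname{tr}H_{ss}$. The gradient inequality at that point and (5) imply

$$
P(\tilde a)-P(a)\ge\eta\sum_s\frac{\mathbb E\operatorname{tr}H_{ss}}s\ge\frac\eta2\sum_sa_s\,\mathbb Ee_s(H).
$$

The Gaussian Poincaré inequality, applied to each component of $\nabla_xQ=A_1^\top\nabla_{\zeta_1}q$, gives $V(a)\le\sum_sa_s\,\mathbb Ee_s(H)$.

*(iii)* Let $\hat U$ be the sample average, and put $\Delta=\hat x-x^a$ and $\epsilon=\nabla\hat U(x^a)-\nabla U(x^a)$. Then $\mathbb E|\epsilon|^2=V(a)/S$. The vector $\epsilon$ is a subgradient at $x^a$ of the 1-strongly convex function $\varphi+\hat U$. Hence $|\Delta|\le|\epsilon|$, which proves the first bound.

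Strong convexity of $\varphi+\hat U$, the Lipschitz gradient of $U$ and convexity of $\hat U$ give, respectively,

$$
\begin{aligned}
(\varphi+\hat U)(\hat x)-(\varphi+\hat U)(x^a)&\le-\tfrac12|\Delta|^2,\\
U(\hat x)-U(x^a)&\le\langle\nabla U(x^a),\Delta\rangle+\tfrac12|\Delta|^2,\\
\hat U(x^a)-\hat U(\hat x)&\le-\langle\nabla\hat U(x^a),\Delta\rangle.
\end{aligned}
$$

Their sum is $\varphi(\hat x)+U(\hat x)-P(a)\le-\langle\epsilon,\Delta\rangle\le|\epsilon|^2$. ∎

### 3.4 Guarantees over the whole horizon

We state the main result in the original units.

**Theorem 3.3.** *[Cost guarantee and sample-insensitive prices] Assume (A1)–(A3), and put $S_0=4\ell_T+5$. For all $d$, $T$ and $x_0$ the following holds.*

*(i) If $\alpha_s=1+\ell_{s-1}$ and $S=\infty$, then $J\le\Phi(\alpha)$.*

*(ii) If $\alpha_s=1+2\ell_{s-1}$ and $S\ge S_0$, then $J\le\Phi(\alpha)$.*

*(iii) In the setting of (ii), let $S>S_0$. Let two managers run the policy from $x_0$ on the same inflows, each with independent samples and each following their own trajectory of volumes. Their prices satisfy*

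$$
\sum_{t=1}^T\mathbb E|\pi_t-\pi'_t|^2_{R^{-1}}\le\frac{4S_0}{S-S_0}\,\big(\Phi(\alpha)-J\big).
$$

*Proof.* We use the normalization (3). Define

$$
\begin{aligned}
U_t(x)&=\mathbb EQ_t\big(x,(\sqrt{\alpha_s}\,G_s)_s\big),\\
W_t(y)&=\mathbb E\min_x\Big\{\tfrac12|x-y|^2+g_t(x)+Q_t\big(x,(\sqrt{\alpha_{s+1}}\,G_s)_s\big)\Big\}.
\end{aligned}
$$

These functions are finite, convex and nonnegative, with $U_0(x_0)=\Phi(\alpha)$ and $U_T=0$. Both profiles have $\alpha_1=1$. The definition of $Q_{t-1}$ therefore gives $U_{t-1}(x)=\mathbb EW_t(A_tx+G)$.

Put $y_t=A_tx_{t-1}+z_t$. Condition on the past inflows and samples and apply (A3), to obtain

$$
\mathbb EW_t(y_t)\le\mathbb EU_{t-1}(x_{t-1}). \tag{10}
$$

We now apply Proposition 3.2 with $y=y_t$, $a_s=\alpha_s$ and $a'_s=\alpha_{s+1}$, so that $W(a')=W_t(y_t)$. Let $V_t=V(a)$. For $t=T$ there is no second stage, and the inequalities below hold with $V_T=0$.

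*(i)* Here $a'_s=a_s+1/s=1+\ell_s$. Proposition 3.2(i) with $\delta=1$ gives

$$
\tfrac12|u_t|^2+g_t(x_t)+U_t(x_t)=P(a)\le W_t(y_t).
$$

Take expectations, which are finite by induction and (10), and sum over $t$.

*(ii)* Take $\eta=2/S_0$ in Proposition 3.2(ii). Then $\tilde a_s\le a_s+\varepsilon/s$, where

$$
\varepsilon=2\eta+\eta^2=\frac{4(S_0+1)}{S_0^2}\le\frac4{S_0-1}=\frac1{1+\ell_T}.
$$

With $\delta=2-\varepsilon$, it follows that

$$
\tilde a_s+\frac\delta s\le a'_s=1+2\ell_s\le\delta(1+\ell_s).
$$

Items (ii) and (i) of the proposition thus give $P(a)+V_t/S_0\le P(\tilde a)\le W_t(y_t)$. Combining this with item (iii) and (10),

$$
\mathbb E\big[\tfrac12|u_t|^2+g_t(x_t)+U_t(x_t)\big]+\Big(\frac1{S_0}-\frac1S\Big)\mathbb EV_t\le\mathbb EU_{t-1}(x_{t-1}).
$$

Summation over $t$ proves (ii), in the stronger form

$$
J+\Big(\frac1{S_0}-\frac1S\Big)\sum_t\mathbb EV_t\le\Phi(\alpha). \tag{11}
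$$

*(iii)* Under (3) we have $\pi_t=u_t$. Given the inflows, $u=(u_1,\dots,u_T)$ is a function of $T$ independent samples. Let $u^{(t)}$ and $x^{(t)}$ be obtained by redrawing only the sample of period $t$. The Efron–Stein inequality, applied conditionally on the inflows, gives

$$
\mathbb E|u-u'|^2\le\sum_t\mathbb E|u-u^{(t)}|^2.
$$

The runs $u$ and $u^{(t)}$ agree before period $t$. In period $t$ their controls and their volumes differ by the same vector $\Delta_t$. In each later period $r$ they apply the same proximal map, which is firmly nonexpansive. Hence

$$
|x_r-x_r^{(t)}|^2+|u_r-u_r^{(t)}|^2\le|A_r(x_{r-1}-x_{r-1}^{(t)})|^2\le|x_{r-1}-x_{r-1}^{(t)}|^2.
$$

Summing over $r>t$ shows that $|u-u^{(t)}|^2\le2|\Delta_t|^2$.

Given $y_t$, the points $x_t$ and $x_t^{(t)}$ are independent with the same law. Proposition 3.2(iii) then gives $\mathbb E|\Delta_t|^2\le2\,\mathbb EV_t/S$. Therefore

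$$
\mathbb E|u-u'|^2\le\frac4S\sum_t\mathbb EV_t,
$$

and (11) completes the proof. ∎

For a year of 52 weeks, item (ii) asks for 24 scenarios, with standard deviations multiplied by at most $3.2$, however many reservoirs there are. The policy uses no information on the inflow law beyond the means $b_t$ and the number $\sigma$.

To interpret item (iii), let $J_0=Q_0(x_0,0)$ be the optimal cost without uncertainty. Jensen's inequality gives $J\ge J_0$, and the Lipschitz gradient of $q$ gives $\Phi(\alpha)-J_0\le\frac12\sigma^2d\sum_s\alpha_s$. The mean-square disagreement per reservoir and per period is thus at most $2\sigma^2\alpha_TS_0/(S-S_0)$, whatever the constraints. It is smaller when uncertainty costs little.

## 4 Comparison with the multistage problem

### 4.1 Bounds on the optimal value

Let $\mathrm{MS}(\theta)$ be the optimal value of (1) when $z$ is replaced by $\theta z$. Let $\mathrm{WS}(\theta)=\mathbb EQ_0(x_0,\theta z)$ be the corresponding wait-and-see value.

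**Corollary 4.1.** *Assume (A1) and (A2). Let the $z_t$ be independent centered Gaussians with covariances $\kappa^{-1}\sigma^2R^{-1}\preceq\Sigma_t\preceq\sigma^2R^{-1}$. For the policy of Theorem 3.3(i) or (ii), and $\theta^2=\kappa\alpha_T$,*

$$
\mathrm{WS}(1)\le\mathrm{MS}(1)\le J\le\mathrm{WS}(\theta)\le\mathrm{MS}(\theta). \tag{12}
$$

*Suppose in addition that $p_t=b_t=0$ and $g_t\ge0$.*

*(a) If $x_0=0$ and $g_t(\lambda x)\le\lambda^2g_t(x)$ for $\lambda\ge1$, then $J\le\kappa\alpha_T\,\mathrm{MS}(1)$.*

*(b) If $A_t=I$, and $g_t$ and $\Sigma_t$ do not depend on $t$, put $m=\lceil\kappa\alpha_T\rceil$. Then $J/T$ is at most $m^2$ times the optimal multistage cost per period over the horizon $mT$.*

*Proof.* Condition (A3) holds, and $\theta^2\Sigma_s\succeq\alpha_s\sigma^2R^{-1}$ for every $s$. Adding an independent centered Gaussian vector cannot decrease the expectation of the convex function $Q_0(x_0,\cdot)$. Hence $\Phi(\alpha)\le\mathrm{WS}(\theta)$. The other inequalities in (12) follow from the definitions.

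For (a), multiply a clairvoyant trajectory by $\theta$. This gives $\mathrm{WS}(\theta)\le\theta^2\,\mathrm{WS}(1)$.

For (b), take a clairvoyant trajectory over $mT$ periods and merge each block of $m$ periods into one. The merged surprises have covariance $m\Sigma_1$. By the Cauchy–Schwarz inequality the cost grows by a factor at most $m$. So $J\le\mathrm{WS}(\sqrt m)$ is at most $m$ times the wait-and-see value over $mT$ periods, and hence at most $m$ times the multistage value. Divide by $T$. ∎

Nonquadratic costs can be handled by planning with a quadratic majorant.

**Corollary 4.2.** *Assume (A2), (A3) and $A_t^\top RA_t\preceq R$, with $R\succ0$. Let $c_t$ be $C^2$ with $\mu R\preceq\nabla^2c_t\preceq R$, where $\mu>0$. Let $\bar u$ be optimal without uncertainty, with value $J_0$, and put $\bar\pi_t=\nabla c_t(\bar u_t)$. Run the policy of Theorem 3.3(i) or (ii) with the costs*

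$$
\hat c_t(u)=c_t(\bar u_t)+\langle\bar\pi_t,u-\bar u_t\rangle+\tfrac12|u-\bar u_t|_R^2.
$$

*Then $J-J_0\le\mu^{-1}\big(\Phi(\alpha)-J_0\big)$, where $J$ and $\Phi$ are evaluated with the true costs $c_t$.*

*Proof.* Consider a trajectory $(x,u)$ under a scenario $\zeta$. The control $u+\zeta$ produces the same volumes without uncertainty. First-order optimality of $\bar u$ therefore gives

$$
\Lambda:=\sum_t\big[c_t(\bar u_t)+\langle\bar\pi_t,u_t+\zeta_t-\bar u_t\rangle+g_t(x_t)\big]-J_0\ge0.
$$

Subtract $J_0-\sum_t\langle\bar\pi_t,\zeta_t\rangle$ from the cost of the trajectory. With the costs $\hat c_t$, what remains equals $\Lambda+\frac12\sum_t|u_t-\bar u_t|_R^2$. With the costs $c_t$, it is at least $\mu$ times that quantity.

Minimizing over trajectories and taking expectations gives $\hat\Phi-J_0\le\mu^{-1}(\Phi-J_0)$, where $\hat\Phi$ is computed with $\hat c_t$. Since $c_t\le\hat c_t$, Theorem 3.3 gives $J\le\hat\Phi$. ∎

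### 4.2 Back to the analytical case

By (4), Theorem 3.3(i) is an equality for the example of Section 3.1, where $\mathrm{MS}=J=\Phi(\alpha)$. The same example marks the limits of the method.

**Proposition 4.3.** *Fix $T$ and a profile $\alpha$.*

*(i) If $\mathrm{MS}\le\Phi(\alpha)$ for every instance satisfying (A1)–(A3), then*

$$
\sum_{s\le n}\alpha_s\ge\sum_{s\le n}(1+\ell_{s-1})\qquad\text{for all }n\le T.
$$

*For $\kappa=1$, the least $\theta^2$ that ensures $\mathrm{MS}(1)\le\mathrm{WS}(\theta)$ for all instances of Corollary 4.1 lies in $[\ell_T,\,1+\ell_{T-1}]$.*

*(ii) If the policy (2) with $S$ independent scenarios satisfies $J\le\Phi(\alpha)$ for every instance, then*

$$
\bar\alpha_T\ge S\big((T+1)^{1/S}-1\big).
$$

*In particular, a widening of order $\ln T$ requires $S$ to be at least of order $\ln T$.*

*(iii) Take $d=1$ in Section 3.1. After each of the following changes, $\mathrm{MS}(1)\le\mathrm{WS}(\theta)$ forces polynomial growth of $\theta$:*

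- *if $A_t=\gamma>1$, then $\theta^2\ge(1-\gamma^{-2})T$;*
- *if $z_t=0$ for $t<T$, then $\theta^2\ge T$;*
- *if $c_t(u)=u^4$, then $\theta^4\ge T$.*

*Proof.* Place the target of Section 3.1 at a date $n\le T$, with no volume costs afterwards. The later periods cost nothing, so (4) holds with $n$ in place of $T$. This gives the first claim of (i). A constant profile and Corollary 4.1 give the second.

For (ii), use the same instances. When $j\ge1$ periods remain before the target, the sampled decision is the optimal one minus $\bar Z/(j+1)$. Here $\bar Z$ is the sample mean of $\zeta_1+\dots+\zeta_j$, so $\mathbb E|\bar Z|^2=dj\bar\alpha_j/S$. The multistage objective of that period has Hessian $\frac{j+1}jI$. Adding the losses of all periods,

$$
J=\frac d2\Big(\ell_n+\sum_{j=1}^{n-1}\frac{\bar\alpha_j}{S(j+1)}\Big).
$$

By hypothesis $\bar\alpha_n$ is at least the expression in parentheses, for every $n\le T$. Induction on $n$ yields

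$$
\bar\alpha_n+S\ge S\prod_{j=1}^n\Big(1+\frac1{Sj}\Big)\ge S\prod_{j=1}^n\Big(1+\frac1j\Big)^{1/S}=S(n+1)^{1/S}.
$$

For (iii), in the first case $\mathrm{WS}(\theta)=\theta^2/2$. By backward induction, a surprise arriving $j$ periods before the target adds to the multistage cost the amount

$$
\frac{\gamma^{2j}}{2\sum_{i=0}^j\gamma^{2i}}\ge\frac{1-\gamma^{-2}}2.
$$

In the other two cases, the last control $u_T=-x_{T-1}-z_T$ alone costs at least $1/2$ and $3$ in expectation. The wait-and-see values are $\theta^2/(2T)$ and $3\theta^4/T$, respectively. ∎

## Concluding Remarks

Under (A1)–(A3), knowledge of the whole future is worth at most a harmonic increase of the reference variance, and this rate of exchange cannot be improved. Two-stage programs with a logarithmic number of scenarios realize it up to a factor two in the variance. They keep every water balance exact, and their prices become reproducible at a rate that does not depend on the volume constraints.

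The benchmark faces harder inflows than the true ones, so the guarantee becomes a cost ratio only under further conditions such as those of Corollary 4.1. Likewise, Theorem 3.3(iii) shows that the two managers agree with each other; it does not show that they recover the multistage prices. We do not know whether the unwidened policy obeys a comparable cost bound. Serially correlated inflows and hard limits on generation also remain outside the analysis.
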